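# Breakpoint Complexity of Reduced Information Models in Crowdsourced Delivery

Claude

*Autonomous unpublished manuscript*

The generalized reduced information model of Cheng, Sim, and Zhao bounds the cost of hiring ad-hoc couriers by solving assignment problems at selected staffing levels, called breakpoints. We ask how many breakpoints make this bound exact at every staffing level. Suppose that there are $J$ jobs and a menu of $N$ payment values, the highest of which is available as a fallback for every job. In the worst case over menus and bidding sets, the answer is one for $N=2$, $\Theta(\sqrt J)$ for $N=3$, $\Theta(J/\sqrt{\log J})$ for $N=4$, and $\Theta(J)$ for each fixed $N\ge5$. The lower bounds use integer menus that depend on $J$, and they hold even if no courier quotes more than two payment values. The main step shows that an assignment problem with $J$ jobs and three distinct edge costs has $O(J/\sqrt{\log J})$ distinct marginal costs. We prove this by relating shortest augmenting paths to a rotation of the circle. For fixed $N\ge5$, we also determine the order of the worst-case error when the number of breakpoints is at most a small multiple of $J$.

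*Key words*: Crowdsourced delivery, reduced information model, $k$-cardinality assignment, parametric network flow, Riesz product

## 1. Introduction

Many delivery platforms hire contracted couriers in advance and leave the remaining jobs to ad-hoc couriers, who bid from a short menu of payments. To plan its workforce, such a platform must know how the payment to ad-hoc couriers varies with the number of contracted couriers. Each value of this function is the optimum of an assignment problem.

Cheng et al. (2025) summarize the bids in a form suitable for robust optimization. At each of several staffing levels, called *breakpoints*, they solve the assignment problem and record how many couriers are hired at each payment. These records give an upper bound on the cost at all levels. The size of their robust satisficing model is proportional to the number of breakpoints. They show that one breakpoint is exact when each courier quotes a single payment value. For general bids, they guarantee exactness by placing a breakpoint at every staffing level.

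In this study, we ask whether a short menu reduces the number of breakpoints needed for exactness. Each record has only $N$ entries, so one might expect the answer to depend on $N$ alone. This fails as soon as $N=3$. The number is sublinear in the number of jobs for $N\le4$, and it can be linear for $N\ge5$.

### Literature review

The cost of assigning a prescribed number of jobs is the value of a $k$-cardinality assignment problem (Dell'Amico and Martello 1997). Gassner and Klinz (2010) and Rosenmann (2021) study how to compute this value for all $k$. Its successive differences, which we call marginal costs, are up to sign the max-plus singular values of the negated cost matrix (Hook 2015). Rosenmann (2021) remarks that a small range of weights may produce singular values of large multiplicity. We are not aware of an earlier sublinear bound on the number of distinct marginal costs for three arbitrary edge costs, or of a linear lower bound for a fixed number of edge costs.

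Minimum-cost flow problems can have exponentially many marginal costs in the number of nodes, as the networks of Zadeh (1973) show. Carstensen (1983) gives related lower bounds for parametric problems. The closest construction to ours is the counting gadget of Disser and Skutella (2015), a simplification of Zadeh's network whose augmenting paths have consecutive integer costs. It introduces a new arc cost at each level of a recursion. We use the same recursion with different capacities, and we build all of its costs from a fixed number of prices.

Our upper bound draws on two other lines of work. Wilkinson (1971) and Minieka (1973) turn successive shortest paths into an earliest arrival flow, and Lemma 1 is a version of their construction for matchings. The resulting identity is a coboundary equation for a circle rotation, of the kind studied by Kesten (1966) and, through Fourier series, by Petersen (1973). We estimate its solution with a Riesz product, following the use of such products in discrepancy theory by Halász (1981). Our estimate holds uniformly over all irrational rotations, as it must because the menu is arbitrary.

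### Our contributions

We assume throughout that every job can be outsourced at the highest payment. The results are as follows.

1. We show that the number of breakpoints needed for exactness equals the number of distinct marginal costs, up to a factor of $N$.
2. We determine its worst-case order over menus and bidding sets for every fixed $N$. The order is $1$, $\sqrt J$, $J/\sqrt{\log J}$, and $J$ for $N=2$, $3$, $4$, and $N\ge5$, respectively.
3. The lower bounds need only two payment values per courier. Allowing a second value can therefore raise the required number of breakpoints from one to a constant fraction of $J$.
4. For fixed $N\ge5$ and $L$ up to a small multiple of $J$, we show that $L$ optimally placed breakpoints have a worst-case error of order $J(p_N-p_1)/L^2$, where $p_1$ and $p_N$ are the lowest and highest payments.

**Notation.** We write $[N]=\{1,\dots,N\}$ and use boldface for vectors. The indicator of a condition is $\mathbb I[\cdot]$. For a real number $x$, its fractional part is $\{x\}$, its distance to the nearest integer is $\|x\|$, and $e(x)=\exp(2\pi\mathrm ix)$. Logarithms are natural unless a base is shown. Implied constants are absolute, except that they may depend on $N$ when $N$ is said to be fixed. Proofs are collected in Appendix A.

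## 2. Breakpoints and marginal costs

### Problem description

We consider one period with $J$ jobs and a menu $0<p_1<\dots<p_N$, where $N\ge2$. A bidding set $\mathcal B$ is a bipartite graph between couriers and jobs. Each edge is a bid, and its cost is a menu price. An *assignment* is a matching in this graph. We ensure feasibility in the way proposed by Cheng et al. (2025).

**Assumption 1.** *Each job has its own dummy courier, who bids $p_N$ for that job only.*

Let $C(m)$ be the minimum cost of an assignment of size $m$. With $\eta\in\{0,\dots,J\}$ contracted couriers, the crowdsourcing cost is $f(\eta)=C(J-\eta)$.

The generalized reduced information model selects integer breakpoints $0=u_1<\dots<u_L\le J$. For each $\ell\in[L]$, it takes an optimal assignment of size $J-u_\ell$ and records the number $z_n^\ell$ of its edges with cost $p_n$. Its bound on $f(\eta)$ is

$$
\bar h(\eta)=\min\Big\{\boldsymbol p^\top\boldsymbol y\ \Big|\ \mathbf 1^\top\boldsymbol y\ge J-\eta,\ \ \mathbf 0\le\boldsymbol y\le\sum_{\ell\in[L]}\gamma_\ell\boldsymbol z^\ell,\ \ \mathbf 1^\top\boldsymbol\gamma=1,\ \ \boldsymbol\gamma\ge\mathbf 0\Big\}. \tag{1}
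$$

This is the function $\bar h_t$ of Cheng et al. (2025, Proposition 1), with the recourse vectors and their constraints summed over $\ell$. The model is *exact* if $\bar h(\eta)=f(\eta)$ for all $\eta\in\{0,\dots,J\}$. We write $L^\star(\mathcal B)$ for the least $L$ such that some choice of breakpoints and optimal assignments is exact.

Two breakpoints suffice at any one staffing level known in advance. Exactness in our sense removes the approximation error whichever level is eventually chosen.

### Marginal costs

In any bipartite graph with edge costs, the *marginal costs* are $\lambda_i=C(i)-C(i-1)$, for $i$ up to the maximum size of a matching. We use the successive shortest path theorem (Ahuja et al. 1993, Section 9.7): starting from $M_0=\emptyset$ and repeatedly augmenting along a cheapest augmenting path gives an optimal matching $M_i$ of each size $i$. The $i$th path has cost $\lambda_i$, and $\lambda_1\le\lambda_2\le\cdots$.

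Let $C^0$ and $\lambda_i^0$ refer to the graph of bids below $p_N$, with value $\infty$ beyond the maximum size of a matching. Assumption 1 gives $C(m)=\min_{i\le m}\{C^0(i)+(m-i)p_N\}$, and hence

$$
\lambda_i=\min\{\lambda_i^0,\,p_N\}\in[p_1,p_N]. \tag{2}
$$

Thus a menu of $N$ prices leads to an assignment problem with $N-1$ edge costs. An increasing affine map applied to all prices applies the same map to the marginal costs. We may therefore normalize $p_1$ to zero when counting them.

Let $\nu(\mathcal B)$ be the number of distinct marginal costs of $\mathcal B$.

**PROPOSITION 1.** *Every bidding set satisfies $\nu(\mathcal B)/N\le L^\star(\mathcal B)\le\nu(\mathcal B)$.*

The upper bound places a breakpoint at the end of each linear piece of $C$. For the lower bound, we show that one breakpoint can account for at most $N$ such endpoints.

**REMARK 1.** Each $\lambda_i$ is a sum of $i$ prices minus a sum of $i-1$ prices. If all price differences are multiples of $\delta>0$, then (2) gives $\nu(\mathcal B)\le1+(p_N-p_1)/\delta$. In particular, $N$ breakpoints suffice for an equally spaced menu. The integer menus in our lower bounds must therefore vary with $J$.

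## 3. Upper bound for three edge costs

We begin with an identity that constrains the marginal costs without reference to the structure of the graph.

**LEMMA 1.** *Let $\lambda_1,\dots,\lambda_m$ be the first $m$ marginal costs of a bipartite graph whose edge costs lie in a finite set $\mathcal C\subset[0,\infty)$. There are step functions $H_c:\mathbb R\to\{0,\dots,m\}$, $c\in\mathcal C$, that vanish on $(-\infty,0)$, are constant on $[\lambda_m,\infty)$, and satisfy*

$$
\sum_{c\in\mathcal C}H_c(y)=m\,\mathbb I[y\ge0],\qquad \sum_{c\in\mathcal C}H_c(y-c)=\sum_{i\in[m]}\mathbb I[y\ge\lambda_i]. \tag{3}
$$

To interpret (3), regard each cost as a travel time. Each of $m$ couriers sends flow at unit rate from time zero, and $H_c(y)$ counts those using an edge of cost $c$ at time $y$. The arrival rate at the jobs increases by one at each marginal cost.

Now let $\mathcal C=\{0,\alpha,1\}$, where $\alpha\in(0,1)$ is irrational. Modulo one, the shifts by $0$ and $1$ disappear from (3), leaving only the rotation by $\alpha$. Let $1=q_0<q_1<\cdots$ be the distinct denominators of the continued fraction convergents of $\alpha$. We use the standard facts (Khinchin 1964) that the integer nearest to $q_t\alpha$ is coprime to $q_t$ and that

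$$
\frac1{2q_{t+1}}<\|q_t\alpha\|<\frac1{q_{t+1}},\qquad q_{t+2}\ge2q_t. \tag{4}
$$

For an integer $T\ge0$, define the *energy* of a real number $\lambda$ by

$$
E_T(\lambda)=\sum_{t=0}^{T-1}\frac{q_{t+1}}{q_t}\,\|q_t\lambda\|^2 .
$$

**LEMMA 2.** *Suppose that the edge costs lie in $\{0,\alpha,1\}$, with $\alpha\in(0,1)$ irrational. If $R\ge1$ and $\lambda_m\le R$, then for every $T$,*

$$
\sum_{i\in[m]}E_T(\lambda_i)\le1260\,Rm .
$$

The lemma bounds the total energy of the marginal costs. For a suitable $T$, we show that all but $O(RJ^{0.98})$ of the distinct marginal costs in $[0,R]$ have energy at least a constant times $\log J$. Combining the two estimates gives the following bound.

**PROPOSITION 2.** *Consider a bipartite graph with $J\ge3$ jobs and edge costs in $\{0,\alpha,1\}$, with $\alpha\in(0,1)$ irrational. For every $R\ge1$, it has $O(RJ/\log J)$ distinct marginal costs in $[0,R]$. The implied constant does not depend on $\alpha$.*

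## 4. Bidding sets with a parabolic cost

We next construct graphs for which $C$ agrees with a parabola on a long interval. Let $\mathcal C$ be a finite set of integers with minimum $0$ and maximum $\Delta\ge1$. For a positive integer $a$, let $|a|_{\mathcal C}$ be the least number of differences $c-c'$, with $c,c'\in\mathcal C$ and repetitions allowed, that sum to $a$.

**PROPOSITION 3.** *Let $1=A_0\le A_1\le\dots\le A_T$ be integers with $A_{t+1}\le2A_t$ and $|A_t|_{\mathcal C}<\infty$. There is a bipartite graph with edge costs in $\mathcal C$ such that:*

1. *it has equally many couriers and jobs, and at most $29\sum_{t=0}^TA_t|A_t|_{\mathcal C}$ of each;*
2. *each courier uses at most two costs; and*
3. *some $2A_T$ consecutive marginal costs are $10\Delta+1,\ 10\Delta+3,\ \dots,\ 10\Delta+4A_T-1$.*

Level $t$ of the construction has $O(A_t)$ paths, each of length $O(|A_t|_{\mathcal C})$. With three costs, we use Fibonacci numbers. Logarithmically many levels then contribute equally to the size, which matches the logarithm in Proposition 2. With four costs, we use tribonacci numbers, and the contributions form a geometric series.

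## 5. Number of breakpoints

### Exact models

For a menu of four prices, we call $(p_4-p_1)/(p_3-p_1)$ its *spread*. It measures how expensive the fallback is relative to the range of the other payments.

**THEOREM 1 (Four payment values).** *Under Assumption 1, there are absolute constants $c_1,c_2,J_0>0$ such that the following hold for $J\ge J_0$.*

1. *Every bidding set with $J$ jobs and a four-price menu of spread at most $R$ satisfies*
$$
L^\star(\mathcal B)\le c_2\,\frac{J\min\{R,\sqrt{\log J}\}}{\log J}.
$$
2. *For every $R\ge14$, there are a four-price integer menu of spread at most $R$ and a bidding set with $J$ jobs, in which each courier quotes at most two values, such that*
$$
L^\star(\mathcal B)\ge c_1\,\frac{J\min\{R,\sqrt{\log J}\}}{\log J}.
$$

The square root comes from balancing two bounds. After normalization, there are $O(RJ/\log J)$ distinct marginal costs below a threshold $R$. Apart from the fallback, there are at most $J/R$ above it.

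Let $L_N(J)$ be the maximum of $L^\star(\mathcal B)$ over all menus of $N$ prices and all bidding sets with $J$ jobs that satisfy Assumption 1.

**THEOREM 2 (Breakpoint complexity).** *For fixed $N$ and $J\to\infty$,*

$$
L_N(J)=\begin{cases}1&\text{if }N=2,\\ \Theta(\sqrt J)&\text{if }N=3,\\ \Theta\big(J/\sqrt{\log J}\big)&\text{if }N=4,\\ \Theta(J)&\text{if }N\ge5.\end{cases}
$$

*The lower bounds are attained with integer menus, depending on $J$, and with at most two payment values per courier.*

The same arguments give a result on assignment problems that does not involve a fallback.

**COROLLARY 1.** *Among bipartite graphs with $J$ vertices on each side and at most $d$ distinct edge costs, the maximum number of distinct marginal costs is $\Theta(\sqrt J)$ for $d=2$, $\Theta(J/\sqrt{\log J})$ for $d=3$, and $\Theta(J)$ for $d\ge4$.*

### Models with few breakpoints

A planner may accept some error in return for a smaller model. Interpolating a convex function at $L$ well-chosen points gives an error of order $L^{-2}$ (see Rote 1992). The first part of the next theorem is a discrete form of this known fact. The second part shows that a menu of five prices does not improve the rate.

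**THEOREM 3.** *Under Assumption 1, the following hold.*

1. *For every bidding set and every integer $L\ge1$, some choice of at most $L$ breakpoints gives*
$$
\max_\eta\{\bar h(\eta)-f(\eta)\}\le\frac{J(p_N-p_1)}{2L^2}.
$$
2. *For each $N\ge5$, there is a constant $c_N>0$ with the following property. For all sufficiently large $J$, there are an integer menu of $N$ prices and a bidding set with $J$ jobs such that every choice of $L\le c_NJ$ breakpoints gives*
$$
\max_\eta\{\bar h(\eta)-f(\eta)\}\ge c_N\,\frac{J(p_N-p_1)}{L^2}.
$$

## 6. Conclusion

We have determined, for every fixed menu size, the worst-case order of the number of breakpoints that make the generalized reduced information model exact. Five payment values, with only two quoted by each courier, can already require a number proportional to the number of jobs. With three or four values, the number is sublinear but unbounded. A platform that wants a small exact model should therefore control the spacing of its menu as well as its length. These results are asymptotic and concern the worst case, and we have not optimized the constants. Future work could determine the number of breakpoints for random or distance-based bids.

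## References

Ahuja RK, Magnanti TL, Orlin JB (1993) *Network Flows: Theory, Algorithms, and Applications* (Prentice Hall).

Carstensen PJ (1983) Complexity of some parametric integer and network programming problems. *Mathematical Programming* 26:64–75.

Cheng C, Sim M, Zhao Y (2025) Robust workforce management with crowdsourced delivery. *Operations Research*, doi:10.1287/opre.2023.0125. Result numbers refer to the manuscript version.

Dell'Amico M, Martello S (1997) The $k$-cardinality assignment problem. *Discrete Applied Mathematics* 76:103–121.

Disser Y, Skutella M (2015) The simplex algorithm is NP-mighty. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1311.5935.

Gassner E, Klinz B (2010) A fast parametric assignment algorithm with applications in max-algebra. *Networks* 55(2):61–77.

Halász G (1981) On Roth's method in the theory of irregularities of point distributions. *Recent Progress in Analytic Number Theory*, vol. 2, 79–94 (Academic Press).

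Hook J (2015) Max-plus singular values. *Linear Algebra and its Applications* 486:419–442.

Kesten H (1966) On a conjecture of Erdős and Szüsz related to uniform distribution mod 1. *Acta Arithmetica* 12:193–212.

Khinchin AY (1964) *Continued Fractions* (University of Chicago Press).

Minieka E (1973) Maximal, lexicographic, and dynamic network flows. *Operations Research* 21:517–527.

Petersen K (1973) On a series of cosecants related to a problem in ergodic theory. *Compositio Mathematica* 26:313–317.

Rosenmann A (2021) Computing the sequence of $k$-cardinality assignments. arXiv:2104.04037.

Rote G (1992) The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48:337–361.

Wilkinson WL (1971) An algorithm for universal maximal dynamic flows in a network. *Operations Research* 19:1602–1612.

Zadeh N (1973) A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming* 5:255–266.

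## Appendix A Proofs

### A.1 Proof of Proposition 1

We first bound $\bar h$ from above. Let $m'<m''$ belong to $\{0\}\cup\{J-u_\ell\mid\ell\in[L]\}$. In (1), take $\boldsymbol y$ to be a convex combination of the two corresponding vectors, using the zero vector if $m'=0$. This shows that, for $m'\le m\le m''$, the value $\bar h(J-m)$ is at most the chord of $C$ between $m'$ and $m''$.

Next, let $\mathcal S$ consist of $0$ and the numbers $z_1^\ell+\dots+z_n^\ell$, for $n\in[N]$ and $\ell\in[L]$. It has at most $NL$ nonzero elements. If $\lambda\ge0$ and $(\boldsymbol y,\boldsymbol\gamma)$ is feasible in (1) for $\eta=J-m$, then

$$
\boldsymbol p^\top\boldsymbol y\ \ge\ \lambda m+(\boldsymbol p-\lambda\mathbf 1)^\top\boldsymbol y\ \ge\ \lambda m+\sum_\ell\gamma_\ell\sum_{n:\,p_n<\lambda}(p_n-\lambda)z_n^\ell .
$$

The edges cheaper than $\lambda$ in the $\ell$th assignment form an assignment of some size $s\in\mathcal S$, whose cost is at least $C(s)$. Hence

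$$
\bar h(J-m)\ge\min_{s\in\mathcal S}\{C(s)+\lambda(m-s)\}\qquad\forall\lambda\ge0. \tag{A.1}
$$

Taking $\lambda$ to be a nonnegative subgradient of $C$ at $m$ recovers $\bar h\ge f$.

The function $C$ has $\nu(\mathcal B)$ maximal linear pieces. Choose the sizes $J-u_\ell$ to be their right endpoints, which include $J$. The chord bound then gives exactness.

Conversely, let $m$ be such an endpoint and choose $\lambda\in(\lambda_m,\lambda_{m+1})$, where $\lambda_{J+1}=\infty$. Then $C(s)+\lambda(m-s)>C(m)$ for all $s\ne m$. By (A.1), exactness forces $m\in\mathcal S$. Thus $\nu(\mathcal B)\le NL$. □

### A.2 Proof of Lemma 1

Let $D_i$ be the residual graph of $M_{i-1}$. An edge between courier $k$ and job $j$ gives an arc $k\to j$ of length $c_{kj}$ if it is unmatched, and an arc $j\to k$ of length $-c_{kj}$ if it is matched. There are no negative cycles because $M_{i-1}$ is optimal. Let $d_i(v)\le\infty$ be the distance to $v$ from the set of unmatched couriers, and let $P_i$ be the $i$th augmenting path.

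Every arc $(v,w)$ of $D_i$ satisfies $d_i(w)\le d_i(v)+\operatorname{length}(v,w)$, with equality on $P_i$. The same inequality for $d_i$ therefore holds on every arc of $D_{i+1}$. Since $d_i$ vanishes on the couriers unmatched by $M_i$, we have $d_i\le d_{i+1}$. In particular, $d_i(k)\ge d_1(k)=0$ for every courier $k$.

Suppose that courier $k$ lies on $P_i$ and is followed by job $j$. Switching $M_{i-1}$ along the part of $P_i$ after $j$ gives a matching of the same size, so that part has nonnegative length. Hence $d_i(k)\le d_i(j)\le\lambda_i$.

Give each courier a schedule, which is a partial function from $\mathbb R$ to $\mathcal C$ and is initially empty. At step $i$, each courier $k$ on $P_i$ overwrites its schedule on $[d_i(k),\infty)$ with the cost of its edge in $M_i$. If $k$ was already matched, monotonicity of the distances shows that the overwritten value on this entire ray was its cost in $M_{i-1}$. Let $H_c(y)$ count the couriers whose schedule equals $c$ at $y$ after step $m$.

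Each step starts exactly one new schedule, at time zero. This proves the first identity in (3). The bounds $0\le d_i(k)\le\lambda_m$ show that $H_c$ vanishes on $(-\infty,0)$ and is constant on $[\lambda_m,\infty)$.

For the second identity, write $P_i=(k_0,j_0,\dots,k_r,j_r)$. Then

$$
d_i(k_a)+c_{k_aj_a}=d_i(j_a),\qquad d_i(k_a)+c_{k_aj_{a-1}}=d_i(j_{a-1})\quad(a\ge1).
$$

Step $i$ therefore changes $\sum_cH_c(y-c)$ by

$$
\sum_{a=0}^r\mathbb I[y\ge d_i(j_a)]-\sum_{a=1}^r\mathbb I[y\ge d_i(j_{a-1})]=\mathbb I[y\ge\lambda_i].
$$

Summing over $i$ completes the proof. □

### A.3 Proof of Lemma 2

**A bounded periodic function.** Subtracting the identities in (3) gives

$$
\sum_{i\in[m]}\mathbb I[0\le y<\lambda_i]=\sum_{c\in\{\alpha,1\}}\big(H_c(y)-H_c(y-c)\big). \tag{A.2}
$$

Put $z_c=H_c(R)$ and $F_c(y)=H_c(y)-z_c\mathbb I[y\ge0]$. Then $|F_c|\le m$, the function $F_c$ vanishes outside $[0,R)$, and

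$$
H_c(y)-H_c(y-c)=F_c(y)-F_c(y-c)+z_c\mathbb I[0\le y<c].
$$

Define the real, one-periodic function

$$
G(y)=\sum_{a\in\mathbb Z}F_\alpha(y+a)+z_\alpha\big(\tfrac12-\{y\}\big).
$$

It satisfies $|G|\le m\lceil R\rceil+m/2\le3Rm$. For a positive integer $\xi$, its Fourier coefficient is

$$
\widehat G(\xi)=\int_0^1G(y)e(-\xi y)\,dy=\int_{\mathbb R}F_\alpha(y)e(-\xi y)\,dy+\frac{z_\alpha}{2\pi\mathrm i\xi}.
$$

Integrate (A.2) against $e(-\xi y)$ over $\mathbb R$. The term with $c=1$ vanishes, so

$$
\sum_{i\in[m]}\frac{1-e(-\xi\lambda_i)}{2\pi\mathrm i\xi}=\big(1-e(-\xi\alpha)\big)\widehat G(\xi).
$$

Using $1-e(-\xi\alpha)=2\mathrm i\sin(\pi\xi\alpha)\,e(-\xi\alpha/2)$ and taking real parts, we obtain

$$
\beta(\xi):=-\int_0^1G(y-\alpha/2)\cos(2\pi\xi y)\,dy=\frac{\sum_{i\in[m]}\sin^2(\pi\xi\lambda_i)}{2\pi\xi\sin(\pi\xi\alpha)} .
$$

Let $W(\xi)=\sum_{i\in[m]}\|\xi\lambda_i\|^2$. Since $2\|x\|\le|\sin\pi x|\le\pi\|x\|$,

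$$
\frac{W(\xi)}{5\,\xi\|\xi\alpha\|}\le|\beta(\xi)|\le\frac{W(\xi)}{\xi\|\xi\alpha\|}. \tag{A.3}
$$

**A Riesz product.** Fix a residue class modulo $21$, and let $t_1<t_2<\cdots$ be its members in $\{0,\dots,T-1\}$. Write $Q_a=q_{t_a}$, $Q_a'=q_{t_a+1}$, and $\Gamma=2^{10}$. By (4), $Q_{a+1}\ge\Gamma Q_a'$. In particular, both sequences grow by a factor of at least $\Gamma$ at each step.

Choose signs $\varepsilon_a\in\{-1,1\}$ with $\varepsilon_a\beta(Q_a)=|\beta(Q_a)|$, and set

$$
P(y)=\prod_a\big(1+\varepsilon_a\cos(2\pi Q_ay)\big)\ge0.
$$

Consider a nonempty index set $\mathcal A$ with minimum $s$ and maximum $l$. The product $\prod_{a\in\mathcal A}\cos(2\pi Q_ay)$ is the average of $\cos(2\pi\xi y)$ over the frequencies

$$
\xi=Q_l+\sum_{a\in\mathcal A\setminus\{l\}}\pm Q_a .
$$

Each such frequency is at least $Q_l/2$. Thus $\int_0^1P=1$ and $\int_0^1|P-1|\le2$, which gives

$$
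-\int_0^1G(y-\alpha/2)\big(P(y)-1\big)\,dy\le6Rm. \tag{A.4}
$$

We expand the left side over the sets $\mathcal A$. By (A.3) and (4), the singletons contribute at least $\frac15\sum_a(Q_a'/Q_a)W(Q_a)$.

For a set with $w=l-s\ge1$, each of its frequencies satisfies

$$
\|\xi\alpha\|\ge\frac1{2Q_s'}-\sum_{a>s}\frac1{Q_a'}\ge\frac1{4Q_s'},\qquad\text{so}\qquad\xi\|\xi\alpha\|\ge\frac{Q_l}{8Q_s'}\ge\frac{\Gamma^w}8 .
$$

The triangle and Cauchy–Schwarz inequalities give $W(\xi)\le(w+1)\sum_{a\in\mathcal A}W(Q_a)$. By (A.3), the contribution of $\mathcal A$ has absolute value at most

$$
8(w+1)\Gamma^{-w}\sum_{a\in\mathcal A}W(Q_a).
$$

A given index belongs to at most $(w+1)2^{w-1}$ sets with $l-s=w$. Since $(w+1)^2\le4^w$, the sets with two or more elements together contribute at most

$$
4\sum_{w\ge1}(8/\Gamma)^w\sum_aW(Q_a)=\frac4{127}\sum_aW(Q_a)\le\frac1{10}\sum_a\frac{Q_a'}{Q_a}W(Q_a)
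$$

in absolute value. It follows from (A.4) that $\sum_a(Q_a'/Q_a)W(Q_a)\le60Rm$. Summing over the $21$ residue classes proves the lemma. □

### A.4 Proof of Proposition 2

Let $\lambda_1,\dots,\lambda_m$ be the marginal costs in $[0,R]$, so that $m\le J$. Choose $T$ with $q_T\le4J<q_{T+1}$. By (4), $T\le2\log_2(4J)+1$. Set

$$
q=q_T,\qquad\rho_t=\frac{q_{t+1}}{q_t},\qquad\sigma=100\pi,\qquad\tau=\frac{\log J}{20\sigma}.
$$

By Lemma 2, at most $1260RJ/\tau=O(RJ/\log J)$ indices have $E_T(\lambda_i)>\tau$. It remains to count the distinct marginal costs with energy at most $\tau$. Let $n_t(\lambda)$ be the integer nearest to $q_t\lambda$, with ties rounded down.

**Low energy permits few values of $n_T$.** Let $\lambda\in[0,R]$ satisfy $E_T(\lambda)\le\tau$, and abbreviate $n_t=n_t(\lambda)$. We have $|n_{t+1}-\rho_tn_t|\le\rho_t\|q_t\lambda\|+\|q_{t+1}\lambda\|$. Since $\rho_t\ge1$,

$$
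\sum_{t<T}\frac{(n_{t+1}-\rho_tn_t)^2}{\rho_t}\le2\sum_{t<T}\big(\rho_t\|q_t\lambda\|^2+\|q_{t+1}\lambda\|^2\big)\le4\tau+1. \tag{A.5}
$$

There are at most $3R$ possible values of $n_0$. The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. Hence, for real $x$ and $\rho\ge1$,

$$
\sum_{n\in\mathbb Z}\exp\big(-\sigma(n-x)^2/\rho\big)\le1+\sqrt{\pi\rho/\sigma}\le1.1\sqrt\rho .
$$

Give each integer sequence $(n_0,\dots,n_T)$ with a possible value of $n_0$ the weight $\exp(-\sigma X)$, where $X$ is the left side of (A.5). Summing successively over $n_T,\dots,n_1$ shows that the total weight is at most $3R\cdot1.1^T\sqrt q$. The number of sequences with $X\le4\tau+1$ is therefore at most

$$
3R\exp\big(\sigma(4\tau+1)\big)\,1.1^T\sqrt q=O\big(RJ^{0.48}\sqrt q\big), \tag{A.6}
$$

because $\exp(4\sigma\tau)=J^{0.2}$ and $2\log_21.1<0.28$. This also bounds the number of possible values of $n_T$.

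**Each value of $n_T$ permits few marginal costs.** Write $\lambda_i=a_i+b_i\alpha$, where $a_i$ and $b_i$ are the changes from $M_{i-1}$ to $M_i$ in the numbers of edges of cost $1$ and $\alpha$. Every sum of consecutive $b_i$ has absolute value at most $J$.

By (4), $q\alpha=g+\epsilon$, where $g$ is an integer coprime to $q$ and $0<|\epsilon|<1/(4J)$. Then

$$
q\lambda_i=(qa_i+gb_i)+b_i\epsilon,\qquad|b_i\epsilon|<\tfrac14,
$$

so $n_T(\lambda_i)=qa_i+gb_i$.

The indices sharing a value of $n_T(\lambda_i)$ form an interval, because the $\lambda_i$ are nondecreasing. On this interval, the $b_i$ are congruent modulo $q$. They are also monotone, because $b_i\epsilon$ is nondecreasing. The positive $b_i$ are thus consecutive, as are the negative ones, so $\sum|b_i|\le2J$ over the interval.

Suppose that the interval contains $v$ distinct marginal costs, and hence $v$ distinct values of $b_i$. Pair the largest value with the smallest, the second largest with the second smallest, and so on. This gives $\sum|b_i|\ge q\lfloor v^2/4\rfloor$. Therefore $v^2\le1+8J/q\le12J/q$.

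Multiplying (A.6) by $\sqrt{12J/q}$ shows that $O(RJ^{0.98})$ distinct marginal costs in $[0,R]$ have energy at most $\tau$. This is $O(RJ/\log J)$. □

### A.5 Proof of Proposition 3

**A network with quadratic cost.** All arcs have unit capacity. Start with a single arc of cost $1$. We apply the following step for $A=A_0,\dots,A_T$ in turn.

Suppose that the current network is acyclic, has source $\mathsf s$ and sink $\mathsf t$, and has minimum cost $x^2$ for each flow value $x\in\{0,\dots,A\}$. Add a new source $\mathsf s'$ and a new sink $\mathsf t'$. Add $A$ parallel arcs of cost $0$ for each of $\mathsf s'\to\mathsf s$ and $\mathsf t\to\mathsf t'$. Add $A$ parallel arcs of cost $2A$ for each of $\mathsf s'\to\mathsf t$ and $\mathsf s\to\mathsf t'$.

Consider an integral flow of value $v$. Let $x$ be the amount passing through the old network, and let $y_1,y_2$ be the amounts on the two bundles of cost $2A$. Then $v=x+y_1+y_2$, $x+y_1\le A$, and $x+y_2\le A$. Thus $x\le v$ and $v+x\le2A$, so the cost is at least

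$$
x^2+2A(v-x)=v^2+(v-x)(2A-v-x)\ge v^2.
$$

For $v\le A$, equality is attained at $x=v$. For $A\le v\le2A$, it is attained at $x=2A-v$ and $y_1=y_2=v-A$. Since $A_{t+1}\le2A_t$, the induction continues. The final network has minimum cost $v^2$ for $0\le v\le V$, where $V=2A_T$.

**Using only differences of costs in $\mathcal C$.** Replace the arc of cost $1$ by a path of $|A_0|_{\mathcal C}$ arcs. Replace each arc of cost $2A_t$ by a path of $2|A_t|_{\mathcal C}$ arcs. Each new arc has a cost $c-c'$ with $c,c'\in\mathcal C$, and each path has the same total cost as the arc it replaces.

Order the costs along each path as follows. While negative terms remain, take one if the running sum is nonnegative, and take a nonnegative term otherwise. Such a term exists because the total is positive. Then append the remaining terms. The running sum is always at least $-\Delta$, and it is below $\Delta$ while negative terms remain. Every subpath therefore costs at least $-2\Delta$. A directed path in the network traverses at most two of these paths partially, so it costs at least $-4\Delta$.

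Finally, connect a new source to the old source by $V$ internally disjoint paths, each with five arcs of cost $\Delta$. Connect the old sink to a new sink in the same way. The resulting network is acyclic, and its minimum cost for flow value $v\le V$ is $10\Delta v+v^2$. A nonempty directed path in it costs at least

- $10\Delta$, if it joins the source to the sink;
- $\Delta$, if it starts at the source or ends at the sink;
- $-4\Delta$, in every case.

**Conversion to a bipartite graph.** Write the cost of each arc $a$ as $c_a^+-c_a^-$, with $c_a^\pm\in\mathcal C$. Create a courier $k_a$ and a job $j_a$, joined by an edge of cost $c_a^-$. These edges form a matching $M^\circ$. Whenever arc $a'$ starts where $a$ ends, join $k_a$ to $j_{a'}$ at cost $c_a^+$.

Add $V$ extra couriers, each joined at cost $0$ to every $j_a$ such that $a$ leaves the source. Add $V$ extra jobs, each joined at cost $c_a^+$ to every $k_a$ such that $a$ enters the sink. Each courier uses at most two costs. The number of vertices on each side is

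$$
|A_0|_{\mathcal C}+\sum_{t=0}^T\big(2A_t+4A_t|A_t|_{\mathcal C}\big)+11V\le29\sum_{t=0}^TA_t|A_t|_{\mathcal C}.
$$

Let $M$ be a matching of size $|M^\circ|+v$, with $0\le v\le V$. Since the network is acyclic, every component of $M\triangle M^\circ$ is an alternating path. Its edges in $M^\circ$ correspond to a nonempty directed path $a_1,\dots,a_r$ in the network. The component starts at an extra courier or at $j_{a_1}$, and it ends at an extra job or at $k_{a_r}$.

If the component ends at an extra job, switching $M^\circ$ along it changes the cost by the cost of $a_1,\dots,a_r$. Otherwise, the change is that cost minus $c_{a_r}^+$, where $c_{a_r}^+\le\Delta$. The path bounds above give three cases.

| Extra endpoints | Change in size | Change in cost |
|---|---|---|
| Two | $+1$ | at least $10\Delta$ |
| One | $0$ | at least $0$ |
| None | $-1$ | at least $-5\Delta$ |

Undo every component with one extra endpoint. Undo each component with no extra endpoint together with one component that has two. This is possible because $v\ge0$. It preserves the size of $M$ and does not increase its cost.

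The remaining components correspond to $v$ arc-disjoint paths from the source to the sink. Conversely, any $v$ such paths give a matching of size $|M^\circ|+v$. Hence

$$
C(|M^\circ|+v)=\operatorname{cost}(M^\circ)+10\Delta v+v^2,\qquad0\le v\le V.
$$

Taking successive differences proves the proposition. □

### A.6 Proof of Theorem 1

By Proposition 1, it suffices to prove both bounds for $\nu(\mathcal B)$.

**Upper bound.** Normalize the menu to $(0,\alpha,1,R')$, where $1<R'\le R$. Each $C(m)$ is continuous in $\alpha$, so a sufficiently small perturbation preserves every strict inequality $\lambda_i<\lambda_{i+1}$. We may therefore assume that $\alpha$ is irrational.

By (2), every marginal cost other than $R'$ is a marginal cost in $[0,R]$ of a graph with edge costs in $\{0,\alpha,1\}$. Proposition 2 gives $\nu(\mathcal B)\le1+O(RJ/\log J)$.

The marginal costs of that graph are nonnegative and sum to at most $J$. Thus at most $J/\sqrt{\log J}$ of them exceed $\sqrt{\log J}$. Applying Proposition 2 to the interval $[0,\sqrt{\log J}]$ gives $\nu(\mathcal B)=O(J/\sqrt{\log J})$.

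**Lower bound.** Let $A_0=A_1=1$ and $A_{t+2}=A_{t+1}+A_t$, and put $\varphi=(1+\sqrt5)/2$. Then $A_{t+1}\le2A_t$ and $\varphi^{t-1}\le A_t\le\varphi^t$. For integers $r\ge1$ and $s\ge0$, take

$$
\mathcal C=\{0,A_r,A_{r+1}\},\qquad T=r+s.
$$

The matrix of the recurrence has determinant $-1$ and eigenvalues $\varphi$ and $-1/\varphi$. For every $j\in\mathbb Z$, its $j$th power therefore has integer entries of size $O(\varphi^{|j|})$. Expressing $A_t$ through $A_r$ and $A_{r+1}$ gives $|A_t|_{\mathcal C}=O(\varphi^{|t-r|})$. The number of jobs in Proposition 3 is thus

$$
O\Big(\sum_{t=0}^{r+s}\varphi^t\varphi^{|t-r|}\Big)=O\big(\varphi^r(r+\varphi^{2s})\big).
$$

Use $10\Delta+4A_T$ as the fallback price, where $\Delta=A_{r+1}$. By (2), the $2A_T$ distinct marginal costs of Proposition 3 are retained. The spread is $10+4A_{r+s}/A_{r+1}\le14\varphi^s$.

Choose the largest $s$ with $\varphi^s\le\min\{R/14,\sqrt{\log J}\}$. Choose the largest $r$ with $c_0\varphi^r\log J\le J$, where $c_0$ is a sufficiently large absolute constant. For large $J$, we have $1\le r\le3\log J$. The graph then has at most $J$ jobs, the spread is at most $R$, and

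$$
2A_T=\Omega\big(J\min\{R,\sqrt{\log J}\}/\log J\big).
$$

Add jobs that have only dummy bids until there are exactly $J$, and add one to every price to make the menu positive. Neither operation reduces the number of distinct marginal costs. □

### A.7 Proofs of Theorem 2 and Corollary 1

In each lower bound, we pad the jobs and shift the prices as at the end of A.6.

**Two prices.** An optimal assignment of all jobs contains a maximum matching of the bids at $p_1$. Its cheapest $m$ edges form an optimal assignment of size $m$, for every $m$. Hence the single breakpoint $u_1=0$ is exact.

In the remaining cases, Proposition 1 allows us to count marginal costs.

**Three prices.** Normalize $p_1=0$ and $p_2=1$. By (2), the marginal costs below $p_3$ are nonnegative integers whose sum is at most $J$. They take $O(\sqrt J)$ distinct values.

For the lower bound, consider a path with $2s-1$ edges whose costs alternate as $1,0,1,\dots,1$. It has $s$ jobs and $s$ couriers. Its marginal costs are $0$, repeated $s-1$ times, followed by $s$. Take the disjoint union of these paths for $s\in[r]$, where $r$ is the largest integer with $r(r+1)/2\le J$, and set $p_3=r+1$. The marginal costs of a disjoint union are obtained by merging those of its components. Thus $\nu(\mathcal B)\ge r=\Omega(\sqrt J)$.

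**Four prices.** This case follows from Theorem 1.

**Five or more prices.** The bound $\nu(\mathcal B)\le J$ is immediate. For the lower bound, let

$$
A_0=A_1=1,\qquad A_2=2,\qquad A_{t+3}=A_{t+2}+A_{t+1}+A_t .
$$

Then $A_{t+1}\le2A_t$. The matrix of this recurrence has determinant one, a real eigenvalue $\theta\approx1.839$, and two nonreal conjugate eigenvalues of modulus $\theta^{-1/2}$. Hence $A_t=\Theta(\theta^t)$, and for $j\ge0$ the $j$th power of the inverse matrix has integer entries of size $O(\theta^{j/2})$.

For $r\ge1$, take $\mathcal C=\{0,A_r,A_{r+1},A_{r+2}\}$ and $T=r$. Then $|A_t|_{\mathcal C}=O(\theta^{(r-t)/2})$ for $t\le r$. The number of jobs in Proposition 3 is

$$
O\Big(\sum_{t=0}^r\theta^t\theta^{(r-t)/2}\Big)=O(\theta^r).
$$

Choose $r$ so that this number is at most $J$ and $\theta^r=\Theta(J)$. Use $14\Delta$ as the fallback price, where $\Delta=A_{r+2}$. If $N>5$, insert $N-5$ unused integer prices below it, which is possible for large $J$. By (2), $\nu(\mathcal B)\ge2A_r=\Omega(J)$. This proves Theorem 2.

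For the upper bounds in Corollary 1, add a fallback price above all edge costs and marginal costs. Then use (2) and the bounds on $\nu$ just proved. For the lower bounds, use the same graphs without dummy couriers. They have equally many vertices on each side and can be padded with isolated vertices. □

### A.8 Proof of Theorem 3

**Upper bound.** The numbers

$$
\Phi(i)=\frac{i-1}J+\frac{\lambda_i-p_1}{p_N-p_1},\qquad i\in[J],
$$

are increasing and lie in $[0,2)$. Dividing $[0,2)$ into $L$ equal half-open intervals partitions $[J]$ into at most $L$ nonempty blocks. For each block $\{m'+1,\dots,m''\}$, place a breakpoint at $J-m''$.

Write $w=m''-m'$ and $\delta=\lambda_{m''}-\lambda_{m'+1}$. Then

$$
\frac{w-1}J+\frac\delta{p_N-p_1}<\frac2L,\qquad\text{so}\qquad(w-1)\delta\le\frac{J(p_N-p_1)}{L^2}.
$$

If $w=1$, the chord of $C$ on $[m',m'']$ has no error at integer points. If $w\ge2$, its error is at most $w\delta/4\le(w-1)\delta/2$. The chord bound in A.1 proves the first claim.

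**Lower bound.** Use the bidding set for five or more prices from A.7. On an interval of length $V=2A_r=\Theta(J)$, the function $C(m)$ equals $m^2$ plus an affine function of $m$. Also, $p_N-p_1=14A_{r+2}=O(J)$.

For any choice of $L$ breakpoints, the set $\mathcal S$ in A.1 has at most $NL$ nonzero elements. The interval therefore contains integers $m'<m''$ with no element of $\mathcal S$ strictly between them and with $w=m''-m'\ge V/(NL+1)$. If $L\le c_NJ$ and $c_N$ is small enough, then $w\ge2$.

In (A.1), let $\lambda$ be the slope of the chord of $C$ on $[m',m'']$. By convexity, $C$ lies on or above the extension of this chord at every point of $\mathcal S$. Hence $\bar h(J-m)$ is at least the chord, and

$$
\bar h(J-m)-C(m)\ge(m-m')(m''-m),\qquad m'\le m\le m''.
$$

At an integer nearest the midpoint, the right side is $\lfloor w^2/4\rfloor\ge w^2/8=\Omega\big(J^2/(NL)^2\big)$. Since $p_N-p_1=O(J)$, the second claim follows after decreasing $c_N$ if necessary. □
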